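# Safeguarded Transport Extrapolation on the Stiefel Manifold: A Saddle Trap in Sparse PCA and a Sharp Parameter Cap for Analytic Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ATE-ManPG method of Yan and Chen combines transported extrapolation, a monotone restart safeguard, and a proximal parameter adapted within $[1/L,\kappa/L]$, where $\kappa=10$. Its limit points are stationary. This paper determines how far that guarantee extends to strict saddle avoidance, for the exact iteration with the default momentum cap $1/2$. With the published constants, we construct one-component sparse principal component analysis (PCA) instances on which an open set of initial points converges R-linearly to a nondegenerate strict saddle. The safeguard itself stabilizes the unstable direction. For real-analytic objectives with no regularizer and Riemannian Hessian at most $L$, almost-sure avoidance holds for every problem if and only if $\kappa\le4/3$. A local version of the avoidance result covers one-component sparse PCA under strict complementarity. The counterexamples are specially tuned, whereas avoidance requires neither a generic stepsize nor isolated saddles.

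**Keywords:** Stiefel manifold; proximal gradient method; monotone restart; strict saddle; sparse PCA

**MSC:** 90C26; 90C30; 65K05

## 1. Introduction

Many orthogonality-constrained models have the form

$$\min_{X\in\mathrm{St}(n,r)}F(X):=f(X)+h(X),\qquad \mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\},\tag{1}$$

with $\nabla f$ $L$-Lipschitz and $h$ convex. The leading example is sparse PCA,

$$F(X)=-\mathrm{Tr}(X^\top BX)+\mu\|X\|_1,\qquad B\succeq0,\quad L=2\|B\|_2.\tag{2}$$

Yan and Chen [1] proposed ATE-ManPG, which adds safeguarded extrapolation and an adaptive parameter to the manifold proximal gradient method (ManPG) [2]. They prove stationarity of limit points and a conditional linear rate. In their analysis, the upper bound $t_{\max}=\kappa/L$ on the parameter affects only constants. We show that it decides whether strict saddles can attract the iteration.

### 1.1. Motivation and Related Work

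**Prescribed stepsizes.** Many first-order methods with small fixed steps avoid strict saddles from almost every initial point [3], and proximal methods avoid active strict saddles [4]. Muşat and Boumal [5] treat varying stepsizes that are fixed in advance. These results require the sequence of iteration maps to be independent of the initial point.

**State-dependent stepsizes.** Muşat and Boumal [6] prove avoidance for a modified line search with almost every initial stepsize. Their modification makes the step eventually constant. Function-value safeguards, as in [1,7,8], need not settle in this way, and our analysis allows switching to continue forever. An example in [6] maps an open set onto a saddle in one singular step. In our examples on $\mathrm{St}(4,1)$, both step maps are local diffeomorphisms at the saddle.

**Techniques.** Zigzagging between two eigendirections goes back to Akaike [9]. Our trap is a discrete instance of sliding-mode control [10]. Invariant cones are standard [11], and the passage from local to global avoidance follows [3,6].

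### 1.2. Our Contributions

All results concern the exact iteration with $\beta_{\max}=1/2$.

1. **Counterexample.** For every $\kappa\ge9/5$, including the published value $10$, and every $n\ge4$, some instance of (2) with $r=1$ has a nondegenerate strict saddle that attracts an open set (Theorem 1).
2. **Avoidance.** Suppose that $t_{\max}$ times the largest Hessian eigenvalue is at most $4/3$. Then a strict saddle has a local basin of measure zero, provided $f$ is $C^3$ and either $h$ is locally affine, or $r=1$ and the $\ell_1$ term is strictly complementary (Theorem 3).
3. **Sharpness.** Every $\kappa>4/3$ admits a real-analytic counterexample (Theorem 2). Hence $4/3$ is the exact threshold for analytic problems with $h=0$ and Riemannian Hessian at most $L$ (Theorem 4).

## 2. Preliminaries

### 2.1. The ATE-ManPG Iteration

Let $\mathrm{Retr}$ be the polar retraction and let $\kappa\ge1$. Starting from $Y_0=X_0$ and $t_0=1/L$, Algorithm 1 of [1] computes

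$$V_k=\operatorname*{argmin}_{V\in T_{Y_k}\mathrm{St}}\ \langle\nabla f(Y_k),V\rangle+\frac{\|V\|^2}{2t_k}+h(Y_k+V).\tag{3}$$

It sets $X_{k+1}=\mathrm{Retr}_{Y_k}(\alpha_kV_k)$, where $\alpha_k$ is the largest of $1,\frac12,\frac14,\dots$ satisfying

$$F(X_{k+1})\le F(Y_k)-\alpha_k\|V_k\|^2/(4t_k).\tag{4}$$

With $\beta_k=\min\{k/(k+3),1/2\}$, the extrapolated point is

$$\hat Y=\mathrm{Retr}_{X_{k+1}}\big(\beta_{k+1}\mathrm{Proj}_{T_{X_{k+1}}\mathrm{St}}(\alpha_kV_k)\big).$$

The next work point is $Y_{k+1}=\hat Y$ if $F(\hat Y)\le F(X_{k+1})$, and $Y_{k+1}=X_{k+1}$ otherwise. The parameter is multiplied by $1.02$ if $\alpha_k=1$, kept if $\alpha_k=1/2$, and divided by $1.1$ otherwise. It is then clipped to $[1/L,t_{\max}]$.

Put $b=3/2$ and $R=4/5$. Call an iteration *steady* if $t_k=t_{\max}$, $\beta_{k+1}=1/2$ and $\alpha_k=1$. A steady iteration takes either the *short step* $\Phi_1(Y_k)=X_{k+1}$ or the *long step* $\Phi_b(Y_k)=\hat Y$.

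### 2.2. Strict Saddles

Throughout, $f$ is $C^3$. We consider two types of stationary point $X^*$.

- **Type (A).** The function $h$ is affine near $X^*$. Let $\mathcal H$ be the Riemannian Hessian of $F$ at $X^*$.
- **Type (B).** Here $r=1$, $h=\mu\|\cdot\|_1$, and $|\partial_jf(X^*)|<\mu$ whenever $X_j^*=0$. Let $\mathcal H$ be the Hessian of $F$ restricted to the subsphere on which these coordinates vanish.

The point is a *strict saddle* if $\mathcal H$ has a negative eigenvalue. It is *nondegenerate* if $\mathcal H$ is invertible.

Near a point of type (A), the solution of (3) is $V=-t\,\mathrm{grad}F(Y)$. Near a point of type (B), the optimality conditions give $V_j=-Y_j$ off the support. On the support they give $V_j=-t(\partial_jf(Y)+\mu\,\mathrm{sign}X_j^*-\lambda Y_j)$, with $\lambda$ determined by $\langle V,Y\rangle=0$. Thus $V$ is $C^2$, a short step lands on the subsphere, and both steps preserve it.

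### 2.3. The Two Acceptance Tests

**Lemma 1.** *Near a point $X^*$ of type (A), let $X$ and $\hat Y$ be obtained from $Y$ with $\alpha=1$ and coefficient $\beta$. Put $v=\|V\|>0$ and $\mathcal R=t\langle V,\mathcal HV\rangle/v^2$, projecting $V$ onto $T_{X^*}\mathrm{St}$. As $Y\to X^*$,*

$$F(X)-F(Y)=\frac{v^2}{t}\Big(\frac{\mathcal R}2-1+o(1)\Big),\qquad F(\hat Y)-F(X)=\frac{\beta v^2}{t}\Big(\frac{2+\beta}2\mathcal R-1+o(1)\Big).\tag{5}$$

*If $r=1$ and $s\in\{1,b\}$, then $\Phi_s(Y)$ is the normalization of*

$$Y+\big(s+(s-1)v^2+O(v^4)\big)V.\tag{6}$$

**Proof.** We have $X=Y+V+O(v^2)$ and $\hat Y=Y+(1+\beta)V+O(v^2)$, so Taylor's formula gives (5). On the sphere, all three points lie on a great circle. For $\beta=1/2$, the successive angles have tangents $v$ and $v/(2\sqrt{1+v^2})$. The tangent of their sum is $v(3/2+v^2/2+O(v^4))$. □

To leading order, (4) therefore accepts $\alpha=1$ when $\mathcal R<3/2$. A steady step is long when $\mathcal R<R$ and short when $\mathcal R>R$.

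## 3. The Trapping Instances

The construction makes the iteration return periodically to the tie $\mathcal R=R$. Higher-order terms, which depend on the unstable coordinate, then decide the order of the next two steps. The two orders push that coordinate in opposite directions. We tune the instance so that this feedback is stabilizing.

### 3.1. Resonant Step Cycles

Consider two finite cycles with a common tail,
$$\mathbf s^+=(b,1,s_2,\dots),\qquad\mathbf s^-=(1,b,s_2,\dots),$$
together with a parameter $\theta$.

- **Family I.** The tail is one short step, and $\theta=1$.
- **Family II.** The tail consists of long steps, and $\theta>0$ is small.

Let $a_0>1$ solve $\prod_j(s_ja_0-1)=1$. In Family II, $a_0\downarrow4/3$ as the tail lengthens, and we require $a_0<3/2$. For $s\in\{1,b\}$ define

$$e_s=sa_0-1,\quad k_s=s\Big(1+\frac\theta{e_s}\Big),\quad S=\sum_js_j,\quad K=\sum_jk_{s_j},\quad\omega=\frac R{a_0-R}.$$

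In both families $e_1<1<e_b$. Define also

$$G=2\theta b\Big(\frac1{e_1}-\frac1{e_b}\Big),\qquad \Gamma=a_0\omega\Big[\frac34-\frac{1-e_1^2}{2e_b}\Big]+\frac{\theta\omega}{a_0}\Big[\frac{b(1-e_1^2)}{e_b}+\frac{e_b^2-1}{e_1}\Big].$$

**Lemma 2** (Sign conditions). *In Family I, and in Family II with $\theta$ sufficiently small, $K<2S$ and $a_0\omega e_b^2/(1+\omega e_b^2)<3/2$. Moreover, the system*

$$(2S+K)\ell=S(4w^2+1),\qquad G\ell=\Gamma\tag{7}$$

*has a solution $(w_0,\ell_0)$ with invertible Jacobian and $w_0>1/\sqrt{12}$.*

**Proof.** Since $K>S$, the assertion about (7) follows from $\Gamma>4G/9>0$.

In Family II, as $\theta\downarrow0$, we have $K\to S$ and $G\to0$, while $\Gamma$ has a positive limit. The remaining inequality follows from $a_0<3/2$.

In Family I, $e=e_1$ solves $3e^3+e^2=2$. Thus $0.77<e<0.78$ and $e_b=e^{-2}=(1+3e)/2$. Using $s=(1+e_s)/a_0$, we obtain

$$a_0(2S-K)=\sum_j(e_{s_j}-e_{s_j}^{-1})=(e^{-1}-e)(e^{-1}+e-2)>0.$$

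Next, $4G/9=\frac43(e^{-1}-e^2)<1$. Also $a_0\omega>4/3$ and $\omega/a_0>1/3$, and the two brackets in $\Gamma$ are at least $5/8$ and $1$. Hence $\Gamma>1$. Finally, $\omega e_b^2<3$ and $a_0<2$ give the remaining inequality. □

### 3.2. The Objective

Let $\nu>0$ be small and put $\varepsilon=\nu^2$. Define $a=a_0+O(\varepsilon)$ by the resonance condition

$$\prod_j(s_ja-1)=\prod_j(1-s_j\varepsilon)=:m<1.\tag{8}$$

In an orthonormal basis $u_0,\dots,u_3$ of $\mathbb R^4$, write $y=(y_0,x_1,x_2,z)$ and set

$$F(y)=\tfrac12(y-u_0)^\top C(y-u_0)+\psi(y),\qquad C=\begin{pmatrix}-\gamma&0&0&c\\0&\varepsilon&0&0\\0&0&a&0\\c&0&0&-\nu\end{pmatrix},\tag{9}$$

$$\psi(y)=\tfrac{1-\theta}2\,x_2^2\Big[(\tfrac\gamma2+\varepsilon)x_1^2+\tfrac12(\tfrac\gamma2+a)x_2^2+cz\Big].$$

The numbers $c,\gamma$ are chosen below. On the unit sphere, $u_0$ is a nondegenerate strict saddle with $\mathcal H=\mathrm{diag}(\varepsilon,a,-\nu)$. We run the method with $L=\kappa$, so that $t_{\max}=1$.

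Let $N=x_1^2$, and consider points near $u_0$ with $x_2=O(|x_1|)$ and $z=O(N)$. Put $(a_1,a_2)=(\varepsilon,a)$ and

$$\begin{gathered}\lambda=\sum_i(\tfrac\gamma2+a_i)x_i^2+cz,\qquad\lambda_1=\lambda-(1-\theta)(\tfrac\gamma2+\varepsilon)x_2^2,\qquad\lambda_2=\theta\lambda,\\ Z=\nu z+\tfrac c2(x_1^2+\theta x_2^2),\qquad\pi_1=\sum_ia_ix_i^2,\qquad\pi_2=\sum_ia_i^2x_i^2.\end{gathered}$$

Since $y_0=1-(x_1^2+x_2^2)/2+O(N^2)$, we have $\langle\nabla F,y\rangle=\lambda+O(N^2)$. The components of $V=-\nabla F+\langle\nabla F,y\rangle y$ are therefore

$$V_0=\pi_1+O(N^2),\quad V_i=-(a_i-\lambda_i+O(N^2))x_i\ \ (i=1,2),\quad V_3=Z+O(N^2).\tag{10}$$

**Convention.** Constants in estimates involving $N$ may depend on $\nu$. Estimates in $\nu$ and $\varepsilon$ are uniform for $(w,\ell)$ in a small compact neighborhood of $(w_0,\ell_0)$.

### 3.3. Choice of the Coupling

For each cycle, define a *model orbit* starting at $(x_1,x_2,z)=(1,\rho,\zeta)$ by

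$$x_{i,j+1}=(1-s_ja_i)x_{i,j},\qquad z_{j+1}=z_j+s_jZ_j.\tag{11}$$

Here $\rho>0$ is the slope at which $\mathcal R=R$:

$$J=(R-\varepsilon)\varepsilon^2,\qquad\rho^2=\frac J{(a-R)a^2}=\frac{\omega\varepsilon^2}{a_0^2}(1+O(\varepsilon)).$$

For $\zeta=w$, the residuals $r_j=z_j-wx_{1,j}^2$ satisfy $r_0=0$ and

$$r_{j+1}=(1+s_j\nu)r_j+s_j\big[(\nu+2\varepsilon-s_j\varepsilon^2)w+\tfrac c2\big]x_{1,j}^2+\tfrac12s_j\theta c\,x_{2,j}^2.$$

Choose $c$ so that the final residuals of the two cycles sum to zero. This is a linear equation in $c$. Then define $\gamma$ by $\gamma/2+\varepsilon+cw=\ell\varepsilon$. The recursion gives

$$c=-2(\nu+2\varepsilon)w+O(\varepsilon^2),\quad\gamma=4\nu w^2+O(\varepsilon),\quad r_j=O(\varepsilon^2),\quad Z_0=-2\varepsilon w+O(\varepsilon^2).\tag{12}$$

After two steps, the two model orbits have the same $x$-coordinates, and their $z$-coordinates differ by $\frac c2(b^2-b)(\varepsilon^2+\theta a^2\rho^2)$. For general $\zeta$, the final value of $z/x_1^2$ is thus $w+M(\zeta-w)\pm d$, where

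$$M=m^{-2}\prod_j(1+s_j\nu)=1+S\nu+O(\nu^2),\qquad d=-\tfrac38(1+\theta\omega)\,w\nu\varepsilon^2(1+O(\nu)).\tag{13}$$

## 4. Convergence to a Strict Saddle

### 4.1. Expansion of the Safeguard

Give $x_1,x_2$ weight one and $z$ weight two.

**Lemma 3.** *The difference $F(\Phi_by)-F(\Phi_1y)$ has the sign of $T_2+T_4+O(N^3)$, where $T_2=J(x_2^2/\rho^2-x_1^2)$ and $T_4$ is a polynomial of weight four, even in each $x_i$. The quadratic $\Theta(\zeta)=T_4(1,\rho,\zeta)$ satisfies*

$$\Theta(w)=R\varepsilon^2(2\ell-4w^2-1+O(\nu)),\quad\Theta'(w)=-8Rw\varepsilon^2(1+O(\nu)),\quad\Theta''=O(\nu^2).\tag{14}$$

**Proof.** Let $\varphi(\tau)=F(\exp_y(\tau V))$. The two candidates correspond to $\tau_1=1+O(v^2)$ and $\tau_2=b+O(v^2)$, both analytic in $v^2$. Hence

$$T:=\frac{2(\varphi(\tau_2)-\varphi(\tau_1))}{\tau_2^2-\tau_1^2}=\varphi''(0)-Rv^2+(\text{terms of degree at least three in }V).$$

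The function $T$ is analytic and even in each $x_i$, so only even weights occur.

We have $\varphi''(0)=\nabla^2F[V,V]-\langle\nabla F,y\rangle v^2$. By (10), the weight-two part of $\varphi''(0)-Rv^2$ is $T_2$. Its weight-four part is

$$2\sum_i(R-a_i)a_i\lambda_ix_i^2-(R+\nu)Z^2+2c\pi_1Z-(R+\gamma)\pi_1^2-\lambda\pi_2+\nabla^2\psi[\bar V,\bar V],$$

where $\bar V=(\pi_1,-\varepsilon x_1,-ax_2,Z)$.

At $(1,\rho,w)$, all components of $\bar V$ are $O(\varepsilon)$. A weight-four term of degree at least three in $V$ can contain $z$ only through a single factor $Z$. Its value is therefore $O(\varepsilon^3)$, and its $z$-derivative is $O(\nu\varepsilon^2)$. Using $c,\gamma=O(\nu)$ and $\rho=O(\varepsilon)$ in the displayed expression, we obtain

$$\Theta(\zeta)=2R\varepsilon\lambda-(R+\nu)Z^2+2c\varepsilon Z-R\varepsilon^2+E(\zeta),$$

where $E$ is affine and $E(w),E'=O(\nu\varepsilon^2)$.

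At $\zeta=w$ we have $\lambda=\ell\varepsilon+O(\varepsilon^2)$ and $Z=-2\varepsilon w+O(\varepsilon^2)$, which gives $\Theta(w)$. Next,
$$\Theta'(w)=2(R+\nu)(\varepsilon c-\nu Z)+O(\nu\varepsilon^2),$$
and (12) gives $\varepsilon c-\nu Z=-4w\varepsilon^2+O(\nu\varepsilon^2)$. Finally, $\Theta''=-2(R+\nu)\nu^2$. □

### 4.2. The Return Map

Introduce the coordinates

$$\zeta=z/N,\qquad\xi=T_2/N^2,\qquad\sigma=\xi+\Theta(\zeta).$$

When they are bounded, $x_2^2/x_1^2=\rho^2+O(N)$, and the safeguard tests the sign of $\sigma+O(N)$. A tilde denotes the value after the cycle $\mathbf s^\pm$.

**Lemma 4.** *For all small $\nu$, there are $(w,\ell)=(w_0,\ell_0)+o(1)$ and $\mathcal B>0$ such that $p=\sigma/\mathcal B$ and $\eta=(\zeta-w)/d$ satisfy, for $|p|,|\eta|\le5$,*

$$\begin{aligned}\tilde p&=p\pm1+2S\nu\eta+O(\nu^2)+O(N),\\ \tilde\eta&=\eta\pm1+S\nu\eta+O(\nu^2)+O(N),\\ \tilde N&=m^2N(1+O(N)).\end{aligned}\tag{15}$$

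**Proof.** The last two lines follow from (6), (10) and (13).

*The slope.* By (6), (8) and (10), a cycle multiplies $x_2^2/x_1^2$ by $1+2ND_\pm(\zeta)+O(N^2)$. Logarithmic differentiation along the model orbit gives the affine function

$$D_\pm=\sum_j\Big[(s_j-1)\pi_{2,j}\Big(\frac a{s_ja-1}+\frac\varepsilon{1-s_j\varepsilon}\Big)-\frac{s_j\lambda_{1,j}}{1-s_j\varepsilon}-\frac{s_j\lambda_{2,j}}{s_ja-1}\Big].$$

Consequently,

$$\tilde\xi=m^{-2}\big(\xi+2JD_\pm(\zeta)\big)+O(N).\tag{16}$$

For $\zeta=w$, both $\lambda$ and $\lambda_1$ equal $\ell\varepsilon x_{1,j}^2+ax_{2,j}^2+O(\nu\varepsilon^2)$ at step $j$, by (12). Their $\zeta$-derivative is $c(1+O(\nu))$. Their combined coefficient in $D_\pm$ is $-k_{s_j}+O(\varepsilon)$ and depends on $j$ only through $s_j$. Hence

$$D_\pm(w)=-K\ell\varepsilon+O(\varepsilon^2),\qquad D_\pm'=2Kw\nu+O(\nu^2).\tag{17}$$

Up to $O(\nu\varepsilon^2)$, only the first two steps contribute to $D_+(w)-D_-(w)$. The terms $\ell\varepsilon x_1^2$, $ax_2^2$ and $\pi_2$ contribute, respectively,

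$$2\ell\varepsilon^2(bk_1-k_b),\qquad-\frac{\omega\varepsilon^2}{a_0}\big[k_b(1-e_1^2)+k_1(e_b^2-1)\big],\qquad\frac{a_0\omega\varepsilon^2(1-e_1^2)}{2e_b}.$$

Since $b(1-e_1^2)+e_b^2-1=\frac34a_0^2$, their sum yields

$$D_+(w)-D_-(w)=\varepsilon^2(G\ell-\Gamma+O(\nu)).\tag{18}$$

*The tested quantity.* Write $\delta=\zeta-w$. From (13) and (16),

$$\tilde\sigma=m^{-2}\sigma+\mathcal A\pm\mathcal B+\mathcal C_\pm\delta+O\big(\nu^2(\delta^2+d^2)\big)+O(N).\tag{19}$$

By (14), (17), (18) and $m^{-2}=1+2S\varepsilon+O(\varepsilon^2)$, the coefficients are

$$\begin{aligned}\mathcal A&=(1-m^{-2})\Theta(w)+m^{-2}J(D_++D_-)(w)\\&=-2R\varepsilon^3\big[(2S+K)\ell-S(4w^2+1)+O(\nu)\big],\\ \mathcal B&=m^{-2}J(D_+-D_-)(w)+\Theta'(w)d=R\varepsilon^4\big[G\ell-\Gamma+O(\nu)\big],\\ \mathcal C_\pm&=(M-m^{-2})\Theta'(w)+2m^{-2}JD_\pm'=\mathcal C\,(1+O(\nu)),\end{aligned}$$

where $\mathcal C=-4Rw(2S-K)\nu\varepsilon^2$. By Lemma 2 and (13), $\mathcal Cd$ is positive and of exact order $\nu^2\varepsilon^4$.

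*Tuning.* Impose

$$\mathcal A=0,\qquad\mathcal B=\frac{\mathcal Cd}{2S\nu}.\tag{20}$$

After division by $-2R\varepsilon^3$ and $R\varepsilon^4$, respectively, these equations are continuous $O(\nu)$ perturbations of (7). The Jacobian of (7) is invertible, so Brouwer's theorem provides a solution tending to $(w_0,\ell_0)$. At this solution, $\mathcal B$ is positive and of exact order $\nu\varepsilon^4$. Dividing (19) by $\mathcal B$ proves the first line of (15). □

### 4.3. An Open Trapping Region

**Proposition 1.** *Fix $\kappa\ge1$. For all small $\nu$, with the parameters of Lemma 4, every neighborhood of $u_0$ contains a nonempty open set of initial points from which ATE-ManPG on (9) converges R-linearly to $u_0$.*

**Proof.** Consider the nonempty open set

$$\mathcal T=\{y_0>0,\ \ 0<N<N_0,\ \ |p|<2,\ \ |\eta-p|<3\},$$

where $N_0$ is chosen after $\nu$.

*The algorithm follows a cycle.* Start in $\mathcal T$ with $t=1$ and $\beta=1/2$. Up to $O(N)$, the ratio $x_2^2/(\rho^2x_1^2)$ starts at one, and a step $s$ multiplies it by $((sa-1)/(1-s\varepsilon))^2$. This factor exceeds one for a long step and is below one for a short step. Whichever step comes first, the sign of $T_2$ therefore forces the other to come second.

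By (8), the ratio is then the reciprocal of the product of the remaining factors. It forces the short tail in Family I and the long tail in Family II. Throughout the cycle,
$$\mathcal R\le\frac{a_0\omega e_b^2}{1+\omega e_b^2}+O(\varepsilon)+o(1)<\frac32,$$
so $\alpha=1$ and the iterations remain steady.

*The region is invariant.* The safeguard selects $\mathbf s^+$ if $p\le-1/2$ and $\mathbf s^-$ if $p\ge1/2$. Whatever it selects in between, $|p\pm1|\le3/2$. Choose $N_0$ so that the $O(N)$ terms in the first two lines of (15) are at most $\nu^2$. Then $|\tilde p|\le3/2+O(\nu)<2$, and

$$|\tilde\eta-\tilde p|=\big|(1-S\nu)(\eta-p)-S\nu p\big|+O(\nu^2)\le3-S\nu+O(\nu^2)<3.$$

For small $N_0$ we also have $0<\tilde N\le\frac12(1+m^2)N$. Thus every cycle returns to $\mathcal T$, and both $Y_k$ and $X_k$ converge R-linearly to $u_0$.

*The region is reached from the prescribed initialization.* A run with $\alpha_k\equiv1$ becomes steady after $k_1$ iterations, where $k_1$ depends only on $\kappa$. Let $\Psi_j$ be the composition of its first $k_1+j$ steps, with every extrapolation accepted.

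The derivative $D\Psi_j(u_0)$ is diagonal. Since $a$ is strictly monotone in $\varepsilon$, no factor $1-(1+\beta_{k+1})t_ka$ vanishes for small $\nu>0$. Hence $\Psi_j$ is a local diffeomorphism.

Take points of $\mathcal T$ with $p=\eta=1$ that approach $u_0$ along $u_1+\rho u_2$. Their preimages approach along $u_1+\rho_ju_2$. Long steps increase the absolute slope by a fixed factor, so $\rho_j\to0$.

Fix $j$ large. During the first $k_1$ steps from these preimages, $\mathcal R\le2\varepsilon$. During the next $j$ steps, $\mathcal R$ stays a fixed amount below $R$. By (5), both tests pass strictly for preimages close to $u_0$. The algorithm therefore applies $\Psi_j$ on a neighborhood of each such preimage and enters $\mathcal T$. □

**Theorem 1** (A trap in sparse PCA). *Let $\kappa\ge9/5$ and $n\ge4$. There are $B\succeq0$ and $\mu>0$ such that ATE-ManPG on (2), with $r=1$ and $L=2\|B\|_2$, converges R-linearly to one nondegenerate strict saddle from a nonempty open subset of $\mathrm{St}(n,1)$.*

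**Proof.** Let $n=4$ and use Family I, so that $\psi=0$. By (12) and Lemma 2, $\gamma>0$ and $c^2/\gamma^2\to1/(4w_0^2)<3$. Hence $\gamma/\sqrt{\gamma^2+c^2}\in(1/2,1)$ for small $\nu$.

As $u_0$ ranges over unit vectors with positive entries, $\langle u_0,\mathbf 1/2\rangle$ takes every value in $(1/2,1]$. We can therefore choose the orthonormal basis so that $u_0$ has positive entries and

$$\tfrac12\mathbf 1=\frac{\gamma u_0-cu_3}{\sqrt{\gamma^2+c^2}}.$$

Set
$$\mu=\tfrac12\sqrt{\gamma^2+c^2},\qquad B=\tfrac12\big[(\kappa+\lambda_{\min}(C))I-C\big].$$

The eigenvalue spread of $C$ tends to $a_0<9/5$. Thus $B\succ0$ and $2\|B\|_2=\kappa$. Since $Cu_0=-\mu\mathbf 1$, the objectives (2) and (9) differ by a constant on the sphere near $u_0$. Proposition 1 applies.

For $n>4$, pad $B$ with zeros. The saddle is then of type (B). Take a run from Proposition 1 that enters $\mathcal T$ with $p=1$. All its tests through the end of the first cycle are strict, so nearby initial points in $\mathrm{St}(n,1)$ make the same decisions. The short step in that cycle sets their extra coordinates to zero. By continuity, they finish the cycle in $\mathcal T$. □

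**Theorem 2** (Failure above $4/3$). *For every $\kappa>4/3$ there is a real-analytic $f$ on $\mathbb R^4$, with $L$-Lipschitz gradient and $\mathrm{Hess}f\preceq LI$ on $\mathrm{St}(4,1)$, for which ATE-ManPG with $h=0$ converges R-linearly to a nondegenerate strict saddle from a nonempty open set.*

**Proof.** Use Family II with $a_0<\kappa=L$, and put

$$f(y)=\tfrac12(y-u_0)^\top C(y-u_0)+\psi(y)\exp(-\|y-u_0\|^2/\varrho^2).$$

This changes (9) only in weights six and higher and preserves evenness, so the proof of Proposition 1 is unchanged.

The polynomial $\psi$ vanishes to order three at $u_0$. The gradient and Hessian of the second term are therefore uniformly $O(\varrho)$. Since $C=a_0u_2u_2^\top+O(\nu)$, we have $\|\nabla^2f\|_2\le a_0+O(\nu+\varrho)$, and $\langle\nabla f,y\rangle\ge-O(\nu+\varrho)$ on the sphere. Both required bounds follow for small $\nu$ and $\varrho$. □

## 5. Saddle Avoidance up to the Threshold

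The auxiliary symbols of Sections 3 and 4 are not used in this section.

### 5.1. Counting Safeguard Decisions

Let $H$ be symmetric with spectrum in $[0,4/3]$, and let $g_0$ be a unit vector. For a word $(s_0,\dots,s_{q-1})\in\{1,b\}^q$, put $g_{j+1}=(I-s_jH)g_j$. Call the word *admissible* if $\langle g_j,(H-RI)g_j\rangle$ is nonpositive whenever $s_j=b$ and nonnegative whenever $s_j=1$.

**Lemma 5.** *There is a polynomial $Q$, depending only on $H$, such that the sum of $\|g_q\|^2$ over admissible words of length $q$ is at most $Q(q)$.*

**Proof.** Arrange the admissible words of length at most $q$ in a tree. Give each node the weight $W=\|g_j\|^2$, and discard nodes of weight zero. Weights do not increase along branches. Branching occurs only at *ties*, where the tested expression vanishes. Charge each word of length $q$ to its last preceding tie, or to the root if there is none. Each node is charged at most twice, so it suffices to bound the total weight of ties of depth less than $q$.

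Let $a_i$ be the distinct eigenvalues, and let $m_i$ be the squared norms of the corresponding components of $g_j$. Short and long steps multiply $m_i$ by $A_i=(1-a_i)^2$ and $B_i=(1-ba_i)^2$. Call a mode *low* if $a_i<1/4$, *high* if $a_i>5/4$, and *middle* otherwise. Fix a small $\delta>0$ depending on $H$, and call a mode *visible* if $m_i\ge\delta W$.

For middle modes $A_i+B_i\le1$, as one checks at the endpoints and extends by convexity. Their total mass on each level is thus at most one. Call the root, and every tie with a visible middle mode, a *source*. Sources have total weight at most $1+q/\delta$.

For small $\delta$, every other tie has a visible low mode and a visible high mode. Call it *clean* if exactly two modes are visible, and label it by that pair $(i,j)$. The tie equation gives

$$\frac{(m_i,m_j)}W=\frac{(a_j-R,\ R-a_i)}{a_j-a_i}+O(\delta).\tag{21}$$

The *successors* of a node are the first ties on its outgoing branches. A successor is *regular* if it and its predecessor are clean with the same label.

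*The regular successors of a tie weigh at most $W$ together.* If the path to one of them contains a short step, then $m_j$ drops by a factor of at least nine. By (21), the weight at least halves. If the path contains only long steps, then (21) forces $B_i=B_j$ when $\delta$ is small. In that case, any path containing a short step multiplies $m_j/m_i$ by at most $A_j/A_i<1/5$. The other branch then has no regular successor.

*Along a branch, a run of ties without a source contains at most $C_0=C_0(H)$ irregular ones.* For two low modes, or two high modes, both multipliers are strictly ordered in the same way. Their mass ratio thus moves geometrically in one direction. They can be visible together only a bounded number of times, which bounds the number of unclean ties. For the same reason, a label can change only toward a less damped mode, which bounds the number of label changes.

By the first claim, a tie and all its iterated regular successors weigh at most $qW$ together. The successors of these nodes weigh at most $2qW$. By the second claim, the ties reached from a source without passing another source weigh at most $(C_0+1)(2q)^{C_0+1}$ times that source. Summing over sources finishes the proof. □

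### 5.2. Local Avoidance

**Theorem 3.** *Let $X^*$ be a strict saddle of type (A) or (B) with $t_{\max}\lambda_{\max}(\mathcal H)\le4/3$. There is a neighborhood $U$ of $X^*$ such that every run whose work points remain in $U$ becomes steady, and the points whose steady orbit remains in $U$ form a set of measure zero.*

**Proof.** Assume first that $X^*$ is of type (A). Since $4/3<3/2$, (5) gives $\alpha=1$ near $X^*$ for every $t\in[1/L,t_{\max}]$. Runs staying there become steady.

Use orthogonal projection onto $T_{X^*}\mathrm{St}$ as a chart, with $U$ a small ball about $0$. Let $g$ represent $t_{\max}\mathrm{grad}F$, and put $H=Dg(0)=t_{\max}\mathcal H$. Then $D\Phi_s(0)=I-sH$ and

$$g(\Phi_sy)=(I-sDg(y))g(y)+O(\|g(y)\|^2).\tag{22}$$

Split vectors as $\Delta=\Delta^u+\Delta^{cs}$ along the negative and nonnegative eigenspaces of $H$. Both matrices $I-sH$ expand the first part and are nonexpansive on the second. For small $U$, both steps therefore preserve the cone

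$$\mathcal K=\{\|\Delta^{cs}\|\le\|\Delta^u\|\}$$

of differences, and they expand $\|\Delta^u\|$ there by a factor of at least some $\Lambda>1$. Call a point a *survivor* if its steady orbit stays in $U$. A *cone set* is a set of survivors whose pairwise differences lie in $\mathcal K$.

*Cone sets are quadratically thin.* Let $\Pi(y)$ be the spectral projector of $Dg(y)$ that continues the negative eigenspace of $H$. It is $C^1$ and commutes with $Dg(y)$. Put $u(y)=\Pi(y)g(y)$. By (22),

$$\|u(\Phi_sy)\|\ge\Lambda\|u(y)\|-C\|g(y)\|^2.$$

Along a surviving orbit $(y_j)$, a nonzero gradient cannot lie in $\mathcal K$, because (22) would keep it there and make it grow geometrically. Hence $\|g^u\|\le\|g^{cs}\|$ along the orbit. Another use of (22) gives $\|g(y_j)\|^2\le2\Lambda^{j/2}\|g(y_0)\|^2$ for small $U$. Since $u(y_j)$ is bounded,

$$\|u(y_0)\|\le C\sum_{j\ge0}\Lambda^{-j-1}\|g(y_j)\|^2\le C'\|g(y_0)\|^2.\tag{23}$$

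The derivative $Du(0)=\Pi(0)H$ is bounded below on $\mathcal K$. Thus every cone set $E$ satisfies

$$\operatorname{diam}E\le C''W(E),\qquad W(E):=\sup_E\|g\|^2.\tag{24}$$

*Cone sets have zero length.* Apply Lemma 5 to the nonnegative part of $H$, and fix $q$ with $Q(q)+1<\Lambda^q$. Partition $E$ into sets $E_{\mathbf s}$ according to the next $q$ steps, and let $\Phi_{\mathbf s}$ be the corresponding composition. After shrinking $U$, every cone set satisfies

$$\sum_{\mathbf s}W(\Phi_{\mathbf s}E_{\mathbf s})\le(Q(q)+1)W(E).\tag{25}$$

Otherwise, there would be violating cone sets $E^i$ tending to $0$, necessarily with $W(E^i)>0$. By (24), $g$ varies by $O(W(E^i))$ on $E^i$. Along a subsequence, $g/\sqrt{W(E^i)}$ therefore converges uniformly on $E^i$ to a unit vector $g_0$. By (23), $g_0^u=0$.

We may assume that the same words occur for every $i$. By (5) and (22), each of them is admissible for $g_0$, and $W(\Phi_{\mathbf s}E^i_{\mathbf s})/W(E^i)\to\|g_q\|^2$. This contradicts Lemma 5.

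Each $\Phi_{\mathbf s}E_{\mathbf s}$ is again a cone set. Iterating (25), and using (24) and cone expansion, covers $E$ by sets of total diameter

$$O\Big(\big((Q(q)+1)/\Lambda^q\big)^j\Big)\longrightarrow0\qquad(j\to\infty).$$

In particular, the survivors have zero length on every line parallel to a fixed negative eigenvector. They form a Borel set, so Fubini's theorem proves the assertion.

*Type (B).* Use coordinates $(x,z)$, with $x$ on the subsphere and $z$ the off-support entries. Strict complementarity gives $F(x,z)\ge F(x,0)+c_0\|z\|$ for some $c_0>0$. The short steps from $(x,z)$ and $(x,0)$ land on the subsphere, $O(\|z\|)$ apart. Their objective values, and their values of $\|V\|^2$, differ by $o(\|z\|)$. Thus (4) with $\alpha=1$ at $(x,0)$ implies it at $(x,z)$, and runs again become steady.

The derivatives $D\Phi_s(0)$ are block triangular, with diagonal blocks $I-sH$ and $(1-s)I$. Rescaling $z$ makes the off-diagonal block arbitrarily small. Cone invariance and expansion then hold with $z$ included in the $cs$ part.

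Partition a cone set by the time of its first short step. By expansion, at most one of its points never takes a short step. Every other part is mapped, with Lipschitz inverse, to a cone set in the subsphere. That set has zero length by the type (A) argument, and Fubini's theorem applies again. □

**Remark 1** (Role of the two ingredients). For (2) with $r=1$,
$$\mathcal H\preceq\big(2X^{*\top}BX^*-\mu\|X^*\|_1\big)I\preceq LI.$$
Theorem 3 therefore applies whenever $\kappa\le4/3$, including the fixed-parameter variant $\kappa=1$.

Removing extrapolation also removes the local trap from the four-dimensional instance of Theorem 1. Near the saddle, $\alpha\in\{1/2,1\}$, so eventually either $\alpha\equiv1/2$ or $t\equiv1$. In the first case, cone expansion leaves at most one survivor on each unstable line. In the second, both steps contract the positive eigenspaces and strictly decrease $m_2/m_1$. Each branch then has at most one Armijo tie, and the proof of Theorem 3 applies with $Q=2$. This trap thus needs both adaptation and extrapolation.

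### 5.3. The Sharp Threshold

**Theorem 4.** *Let $\kappa\ge1$. Consider all problems (1), for all $n$ and $r$, with $h=0$, $f$ real-analytic, and $\mathrm{Hess}f\preceq LI$ on $\mathrm{St}(n,r)$. The initial points from which ATE-ManPG converges to a strict saddle have measure zero for every such problem if and only if $\kappa\le4/3$.*

**Proof.** Necessity is Theorem 2.

Let $\kappa\le4/3$. By Lindelöf's lemma, countably many neighborhoods from Theorem 3 cover all strict saddles. Let $\mathcal N$ be the union of their survivor sets, which has measure zero. Since $\|Y_k-X_k\|\to0$ [1, Theorem 1], a run converging to a strict saddle has $Y_k\in\mathcal N$ for some $k$.

Each update $Y_k\mapsto Y_{k+1}$ is one of countably many analytic maps, indexed by $\tau=\alpha_kt_k$ and the accepted coefficient $\beta\ge0$. On each connected component of $\mathrm{St}(n,r)$, take a maximizer of $f$. There the map has the invertible derivative $I-(1+\beta)\tau\,\mathrm{Hess}f\succeq I$. By analyticity, its critical set has measure zero, so preimages of null sets are null. The union of all finitely iterated preimages of $\mathcal N$ is therefore null. □

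## 6. Conclusions

With its published constants, ATE-ManPG can converge to a nondegenerate strict saddle of sparse PCA from an open set. Its stationarity theorem therefore cannot be strengthened to almost-sure saddle avoidance. For unregularized analytic problems with Riemannian Hessian at most $L$, the largest cap that guarantees avoidance is exactly $t_{\max}=4/(3L)$. Equivalently, the longest effective step must satisfy $(1+\beta_{\max})t_{\max}\le2/L$, even though the safeguard enforces descent for every cap.

**Limitations.** (i) The instances satisfy exact tuning equations, and the constructed basins are thin. We make no claim about generic data, finite precision, or the trials reported in [1]. (ii) Within one-component sparse PCA, our results do not settle the range $4/3<\kappa<9/5$. (iii) For $h\ne0$, avoidance is proved only locally, and saddles on $\ell_1$ kinks with $r\ge2$ are not covered.
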